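# On the modes of the negative binomial and binomial distributions of words and rare patterns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $w$ be any word of length $k\ge2$ on $s$ equally likely letters, with $s^k\ge4096$, and let $\mu$ be its mean waiting time in independent trials. For every $r\ge2$, the time of the $r$-th non-overlapping occurrence of $w$ is shown to be unimodal, with unique mode $(r-1)\mu+k-\delta$. The number $\delta\in\{0,1\}$ is given by the self-overlaps of $w$ and does not depend on $r$. The number of non-overlapping occurrences in $n$ trials is also unimodal. Its unique mode is $\lfloor(n+k-1)/\mu\rfloor$, except that $k-2$ replaces $k-1$ for the runs of a fair coin. For an arbitrary pattern of length $k$ in independent, identically distributed trials, with $\mu$ large and $\mu\ge\lambda k^2$ for a fixed $\lambda>e$, three moments locate every mode of the $r$-th waiting time to within $\frac12+O(k^2/(\mu\sqrt r))$, uniformly in $r\ge2$. The constant $e$ cannot be lowered.

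## 1. Introduction and summary

Generating functions, moments and limit laws are available for the waiting times and counts of very general patterns. See Feller (1968), Guibas and Odlyzko (1981), Chryssaphinou and Papastavridis (1988), Balakrishnan and Koutras (2002) and, more recently, Huang (2026) and Riis and Paterson (2026). Work on their modes has concentrated on one pattern, the success run, and on its Poisson limit. See Georghiou, Philippou and Saghafi (2013), Shao and Fu (2016), Georghiou, Philippou and Psillakis (2017), and Mane (2023). Here we take up the problem for general words and patterns.

Consider independent, identically distributed trials with values in any measurable space. A *pattern* of length $k$ is a measurable set of $k$-tuples of positive probability. It occurs at time $n$ if trials $n-k+1,\dots,n$ form one of these tuples. Runs, words, scans and consecutive order patterns are examples. Put $T_0=0$, let $T_r$ be the first time $n\ge T_{r-1}+k$ at which the pattern occurs, and let $N_n=\max\{r:T_r\le n\}$. For a success run, $T_r$ and $N_n$ have the negative binomial and binomial distributions of order $k$, type I.

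We write $F(z)$, $\mu$, $\sigma^2$ and $\kappa$ for the probability generating function, mean, variance and third central moment of $T=T_1$. Thus $T_r$ has generating function $F^r$. A *mode* is a value of greatest probability. A distribution is *unimodal* if its probabilities are non-decreasing up to some point and non-increasing after it.

Suppose that the trials take $s\ge2$ equally likely values and that the pattern is a single word $w$. Let $B$ be the set of $b\in\{1,\dots,k\}$ for which the first $b$ letters of $w$ coincide with its last $b$ letters. It is classical [see Guibas and Odlyzko (1981)] that

$$F(z)=\frac1{1+(1-z)Q(z)},\qquad Q(z)=\sum_{b\in B}(s/z)^b,\qquad \mu=\sum_{b\in B}s^b. \tag{1.1}$$

Call $w$ a *coin run* if $s=2$ and all its letters are equal. Theorem 2.3 of Georghiou, Philippou and Psillakis (2017) says that, for a coin run with $k,r\ge2$ and $(k,r)\ne(2,2)$, the mode of $T_r$ is

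$$(r-1)\mu+k-1,\qquad \mu=2^{k+1}-2. \tag{1.2}$$

We prove in Section 2 that (1.2) is one case of a law for all words with $k\ge2$ and $s^k\ge4096$. For every $r\ge2$, the mode of $T_r$ is

$$(r-1)\mu+k\quad\text{if }\ \sum_{b\in B}(k-b)s^b<\binom k2,\qquad\text{and}\qquad (r-1)\mu+k-1\quad\text{otherwise.} \tag{1.3}$$

Under the same assumptions, the mode of $N_n$ is

$$\lfloor(n+k-1)/\mu\rfloor,\qquad\text{or}\quad\lfloor(n+k-2)/\mu\rfloor\ \text{ for a coin run}, \tag{1.4}$$

and both distributions are unimodal [see Theorems 2.1 and 2.2]. The last formula gives the mode of the binomial distribution of order $k\ge12$ with success probability $1/2$.

The idea of deciding the signs of successive differences from a recurrence comes from the proof of (1.2). That proof uses positive coefficients, which a general word does not provide. We use instead an identity with constant coefficients, which expresses the differences for $T_{r+1}$ through the probabilities for $T_r$ and permits an induction on $r$.

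For an arbitrary pattern with $\mu$ large and $\mu\ge\lambda k^2$, where $\lambda>e$ is fixed, we show that every mode $m$ of $T_r$ satisfies

$$\Big|m-r\mu+\frac{\kappa}{2\sigma^2}\Big|\le\frac12+\frac{C_0k^2}{\mu\sqrt r},\qquad r\ge2, \tag{1.5}$$

with an absolute constant $C_0$. There is a companion result for $N_n$ [see Theorem 2.3].

The correction $\kappa/(2\sigma^2)$ is Pearson's. It is known as a limit for $r\to\infty$ with a fixed summand, under smoothness assumptions [see Haldane (1942) and Hall (1980)]. Related nearest-integer rules for the Ewens distribution and the classical discrete laws are due to Kabluchko, Marynych and Sulzbach (2016) and Elezović (2026). The content of (1.5) is its uniformity in the pattern and its validity from $r=2$ on, where $T_r$ is far from normal.

## 2. Main results

We first give the three theorems and then their proofs. For a word, put

$$J=\sum_{b\in B}(k-b)s^b,\qquad K=\frac{k(k-1)}2 .$$

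**Theorem 2.1:** *Let $w$ be a word of length $k\ge2$ on $s$ equally likely letters, with $s^k\ge4096$. For every $r\ge2$, the distribution of $T_r$ is unimodal and has the unique mode*

$$(r-1)\mu+k-\delta,$$

*where $\delta=0$ if $J<K$, and $\delta=1$ if $J\ge K$.* □

The numbers $(k-b)s^b$ are non-decreasing for $1\le b\le k-1$. Hence $J\ge(k-1)s$ unless $B=\{k\}$, and we obtain

**Corollary 2.1:** *If in addition $k\le2s$, then $\delta=1$ exactly when $B\ne\{k\}$. For example, on 26 letters and for $r\ge2$, the most probable time of the $r$-th ABRACADABRA is $(r-1)(26^{11}+26^4+26)+10$.* □

In longer words a short overlap does not affect $\delta$, as Table 1 illustrates.

**Table 1:** Modes of $T_r$, $r\ge2$, for some words with $s=2$, $k=12$, $K=66$.

| $w$ | $B$ | $J$ | Mode |
|---|---|---|---|
| 111111111110 | 12 | 0 | $4096(r-1)+12$ |
| 100000000001 | 1, 12 | 22 | $4098(r-1)+12$ |
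| 110000000011 | 1, 2, 12 | 62 | $4102(r-1)+12$ |
| 110000000110 | 3, 12 | 72 | $4104(r-1)+11$ |
| 101010101010 | 2, 4, …, 12 | 3624 | $5460(r-1)+11$ |
| 111111111111 | 1, 2, …, 12 | 8166 | $8190(r-1)+11$ |

**Theorem 2.2:** *Let $w$ be as in Theorem 2.1. For every $n\ge0$, the distribution of $N_n$ is unimodal. Its unique mode is $\lfloor(n+k-1)/\mu\rfloor$ if $w$ is not a coin run, and $\lfloor(n+k-2)/\mu\rfloor$ if it is.* □

**Theorem 2.3:** *There are an absolute constant $C_0$ and, for each $\lambda>e$, a number $\mu_0$ such that the following holds for every pattern of length $k$ with $\mu\ge\max(\mu_0,\lambda k^2)$.*

*(a) For every $r\ge2$, every mode $m$ of $T_r$ satisfies (1.5).*

*(b) Put $\alpha=\frac12+\frac{\kappa}{2\sigma^2}-\frac{\sigma^2}\mu$. If $n+\alpha$ differs from every positive multiple of $\mu$ by more than $C_0k^2/\mu$, then $N_n$ has the unique mode $\max\{0,\lfloor(n+\alpha)/\mu\rfloor\}$.*

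*Statement (a) is false for every $\lambda<e$.* □

Until the end of the proof of Theorem 2.2, $w$ is as in Theorem 2.1. Set

$$\varepsilon=s^{-k},\quad \Lambda=e^{2\varepsilon},\quad M=\mu-k,\quad J_2=\sum_{b\in B}(k-b)^2s^b,\quad K_2=\sum_{i=1}^{k-1}i^2 .$$

Since $\varepsilon\le\min(2^{-12},2^{-k})$, each left side below is largest for $s=2$, $k=12$:

$$k\varepsilon\le0.00293,\quad K\varepsilon\le0.0162,\quad K_2\varepsilon\le0.124,\quad (k-1)K\varepsilon\le0.178,\quad \Lambda^k\le1.006. \tag{2.1}$$

A *period* of $w$ is an integer $i\in[1,k-1]$ with $k-i\in B$. Let $c_i=s^{-i}$ if $i$ is $0$ or a period, and $c_i=0$ otherwise. Define

$$C(z)=\sum_i c_iz^i=\varepsilon z^kQ(z),\qquad H(z)=\sum_{i=1}^{k-1}h_iz^i,\qquad h_i=\frac{c_0+\dots+c_{i-1}-ic_i}{M},$$

$$\gamma=C(1)=\varepsilon\mu,\qquad g(z)=\sum_{i\ge0}g_iz^i=\frac1{C(z)-H(z)} .$$

For a power series $u$ we use the submultiplicative norm $\|u\|=\sum_i(1+i)\Lambda^i|u_i|$. By (2.1),

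$$0<h_i\le\gamma/M\le1.003\,\varepsilon,\qquad \|H\|\le1.01(K+k)\varepsilon<0.02. \tag{2.2}$$

For a given $r\ge1$ and every integer $j$, put

$$p_j=P(T_r=r\mu-j),\qquad x_j=jp_j,\qquad y_j=\sum_{i\ge0}g_ix_{j+i}.$$

All three vanish for $j>rM$. The next lemma reduces both theorems to questions about the signs of such sums.

**Lemma 2.1:** *If $j=r\mu+k-n$, then*

$$P(T_{r+1}=n)-P(T_{r+1}=n-1)=\frac{\varepsilon}{rM}\,y_j. \tag{2.3}$$

*If $j=r\mu-k-n$, then $P(N_n=r-1)-P(N_n=r)=Y_j/(\varepsilon rM)$, where*

$$Y_j=x_j+\sum_{i=1}^{k-1}(c_i+h_i)x_{j+i}+\sum_{i,l=1}^{k-1}h_ih_l\,y_{j+i+l}. \tag{2.4}$$

**Proof of Lemma 2.1:** From (1.1),

$$\varepsilon z^k\big(\mu/F+z(1/F)'\big)=\gamma z^k-zC+(1-z)(MC+zC').$$

Since $(zC-\gamma z^k)/(1-z)=\sum_{i=1}^{k-1}(c_0+\dots+c_{i-1})z^i$, the right side equals $M(1-z)(C-H)$. Multiplication by $gF^{r+1}/M$ gives

$$(1-z)F^{r+1}=\frac{\varepsilon}{rM}\,z^kg(z)\sum_n(r\mu-n)P(T_r=n)z^n,$$

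which is (2.3).

Next, $\sum_nP(N_n=r)z^n=F^r(1-F)/(1-z)$. The second difference in the lemma therefore has generating function

$$F^{r-1}(1-F)^2/(1-z)=Q^2(1-z)F^{r+1}.$$

It remains to use $Q=C/(\varepsilon z^k)$ and $C^2g=C+H+H^2g$. □

**Lemma 2.2:** *If $w$ is not a coin run, then $\|g\|<2$.*

**Proof of Lemma 2.2:** If $w$ has no period, then $C=1$ and (2.2) suffices. Otherwise let $d$ be its least period. Put $U=1-c_dz^d$ and $UC=1+E$, so that

$$g=\frac{U}{1+E-UH},\qquad E_i=c_i-c_dc_{i-d}\in\{0,\pm s^{-i}\}\quad(i\ge1).$$

By the theorem of Fine and Wilf (1965), if $d$ and $i$ are periods and $d+i-\gcd(d,i)\le k$, then $\gcd(d,i)$ is a period. Thus a positive integer $i\le\min(k-1,k-d+1)$ is a period if and only if $d$ divides it.

If $d\le2$, then $E=-(z/s)^{k'}$ with $k'\in\{k,k+1\}$, so $\|E\|<0.01$. Also $\|U\|<1.76$, because $(s,d)\ne(2,1)$.

If $d\ge3$, then $\|U\|<1.51$, and $E_i\ne0$ requires $i\ge\max(d+1,k-d+2)$. This forces $i\ge4$, and $i\ge8$ when $s=2$. Since $\sum_{i\ge4}(1+i)3^{-i}<0.102$ and $\sum_{i\ge8}(1+i)2^{-i}<0.079$, we get $\|E\|<0.11$.

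In both cases $\|g\|\le\|U\|/(1-\|E\|-0.02\|U\|)<2$. □

**Lemma 2.3:** *Let $r\ge1$. Suppose that, for each smaller positive value of $r$, we have $y_j\ge0$ for $j\ge1$ and $y_j<0$ for $j\le-1$. Then:*

*(a) $p_j>0$ for $j\le rM$, and $p_j\le p_{j+1}$ for $j<M$.*

*(b) $p_{j+i}\le\Lambda^ip_j$ for all $i\ge0$, provided that $j\le k$ or $r\ge2$.*

*(c) Let $r=1$. If $w$ is not a coin run, then $p_{j+i}\le\frac32\Lambda^ip_j$ for all $j$ and all $i\ge0$. If it is, then $p_{j+1}\le\Lambda p_j$ for $j\ne M-1$.*

**Proof of Lemma 2.3:** Put $f_v=P(T=k+v)$, so that $f_0=\varepsilon$. By stationarity, $f_{v-1}-f_v$ is the probability that $w$ occurs at times $k$ and $k+v$ and not between them. Hence

$$0\le f_{v-1}-f_v\le\varepsilon c_v\quad(1\le v<k),\qquad 0\le f_{v-1}-f_v\le\varepsilon f_{v-k}\quad(v\ge k).$$

Suppose that $w$ is not a coin run. The differences with $v<k$ then add up to at most $\varepsilon/3$. Indeed, if the least period is $1$, only $v=1$ contributes and $s\ge3$. If it is $2$, only even $v$ contribute. In all other cases only $v\ge3$ can contribute. Thus $f_0\le\frac32f_{k-1}$.

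Let $\Lambda_0=e^{1.55\varepsilon}$. We claim that $f_{v-1}\le\Lambda_0f_v$ for $v\ge k$. By induction, $f_{v-k}\le\frac32\Lambda_0^{k-1}f_{v-1}\le1.51f_{v-1}$. Hence $f_v\ge(1-1.51\varepsilon)f_{v-1}\ge f_{v-1}/\Lambda_0$.

For a coin run, $f_1=\dots=f_k=\varepsilon/2$, and the same induction gives $f_{v-1}\le\Lambda_0f_v$ for $v\ge2$.

When $r=1$ we have $p_j=f_{M-j}$, so (a) and (c) follow. In (b), the extra factor $\frac32$, or $2$ for a coin run, can arise only if $i>M-2k$. It is then absorbed by $(\Lambda/\Lambda_0)^i\ge e^{0.45(\gamma-3k\varepsilon)}$, which exceeds $\frac32$ always and exceeds $2$ for a coin run.

Let $r\ge2$. Part (a) follows from $f_v>0$, the hypothesis and (2.3). For (b) it suffices to prove

$$P(T_2=2k+v-1)\le\Lambda P(T_2=2k+v)\quad\text{for all }v,$$

since this inequality is preserved by convolution. For $v\le2k-2$ it follows from the hypothesis. For larger $v$, raise the larger index by one in each term of $\sum_{i+l=v-1}f_if_l$, choosing $i$ if $i=l$. The raised index was at least $k-1$, so each term loses at most a factor $\Lambda_0$. The resulting terms are distinct terms of $\sum_{i+l=v}f_if_l$. □

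**Proof of Theorem 2.1:** By (2.3), it is enough to show for every $r\ge1$ that

- $y_j\ge0$ for $j\ge2$, $y_1>0$, and $y_j<0$ for $j\le-1$;
- $y_0>0$ if $J<K$, and $y_0<0$ if $J\ge K$.

We argue by induction on $r$, so Lemma 2.3 is available. It gives

$$|x_{j+i}|\le(1+i)\Lambda^i|x_j|\qquad(i\ge0) \tag{2.5}$$

for $j\le k$, $j\ne0$. If $w$ is not a coin run, (2.5) also holds for $j>k$, because $\frac32(1+i/3)\le1+i$ for $i\ge1$.

Assume first that $w$ is not a coin run. For $j\ne0$, $j\le rM$, Lemma 2.2 and (2.5) give

$$|y_j-x_j|\le(\|g\|-1)|x_j|<|x_j|.$$

Thus $y_j$ has the sign of $j$, and only $y_0$ remains.

Write $C-H=1-\omega$, so that $\omega_i=h_i-c_i$ for $1\le i<k$. Put

$$W_l=\sum_{i\ge1} i^l\Lambda^i|\omega_i|,\qquad G_l=\sum_{i\ge1} i^l\Lambda^i|g_i|.$$

We have $\gamma\le\frac32$, $\sum ic_i=\varepsilon J\le\frac32$ and $\sum i^2c_i=\varepsilon J_2$. Therefore

$$W_0\le0.51,\quad W_1\le1.01\varepsilon(J+K)\le1.54,\quad W_2\le1.01\varepsilon(J_2+K_2),\quad W_0\le W_1\le W_2\le(k-1)W_1 .$$

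The series $1/(1-\sum|\omega_i|z^i)$ majorizes $g$, whence

$$G_1\le\frac{W_1}{(1-W_0)^2},\qquad G_2\le\frac{W_2}{(1-W_0)^2}+\frac{2W_1^2}{(1-W_0)^3}. \tag{2.6}$$

In particular,

$$J\le\tfrac43K\quad\Longrightarrow\quad W_1<0.04,\quad G_1\le1.09W_1,\quad G_2\le1.18W_2. \tag{2.7}$$

For $0\le j\le k$ and $i\ge0$ we have $|p_{j+i}/p_j-1|\le\Lambda^i-1\le2\varepsilon i\Lambda^i$. If $j+i\le M$, this follows from Lemma 2.3(a) and (b). Otherwise $\Lambda^i>2$, and (b) alone suffices. Consequently

$$y_j=p_j(\bar y_j+\rho_j),\qquad \bar y_j=jg(1)+g'(1),\qquad |\rho_j|\le2\varepsilon(jG_1+G_2)\qquad(0\le j\le k). \tag{2.8}$$

Summing $ih_i-ic_i$ gives $\omega'(1)=\varepsilon S/M$, where

$$S=\mu(K-J)+(k-\tfrac12)J-\tfrac32J_2 .$$

Moreover $g'(1)=g(1)^2\omega'(1)$ and $1/\gamma\le g(1)\le1.003$. So $g'(1)$ has the sign of $S$, and

$$|g'(1)|\ge\frac{\varepsilon|S|}{\gamma^2\mu}. \tag{2.9}$$

*The case $J\ne K$.* Put $D=|J-K|\ge1$. Since $J\le J_2\le(k-1)J$,

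$$|S/\mu-(K-J)|\le(k-1)\varepsilon(K+D)\le0.181D .$$

Thus $S$ has the sign of $K-J$, and $|g'(1)|\ge0.819\,\varepsilon D/\gamma^2$.

If $D\le K/3$, then $\gamma\le1+\varepsilon J\le1.022$, so $|g'(1)|>0.78\,\varepsilon D$. On the other hand, by (2.7),

$$|\rho_0|\le2\varepsilon\cdot1.18\cdot1.01\,(0.178+0.003D+0.124)<0.73\,\varepsilon D .$$

If $D>K/3$, then $J+K<7D$ and $|g'(1)|>0.36\,\varepsilon D$. By (2.6),

$$|\rho_0|\le2\varepsilon(4.2k+27)W_1\le14.14\,(4.2k+27)\varepsilon^2D<0.28\,\varepsilon D .$$

Either way, (2.8) shows that $y_0$ has the sign of $K-J$.

*The case $J=K$.* Now $w$ has a least period $d$. Put $b=k-d$. We first show that $b\le k/4$.

Let $b_0=\lfloor k/4\rfloor+1$. Then $s^{b_0}>4b_0-1\ge k$, because the exceptions ($s=2$, $b_0\le3$ and $s=3$, $b_0=1$) have $s^k<4096$. Also $k-b_0\ge(k-1)/2$. Hence $b\ge b_0$ would give $J\ge(k-b_0)s^{b_0}>K$.

So $b\le k/4$, and $ds^b\le K$ then yields $b(b-1)\le2^b\le k$. Therefore

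$$b(b-1)/k\le\min\{1,(b-1)/4\}.$$

Since $J_2\ge dK$, we have $S\le-K(k+1-3b)/2\le-K(b+1)/2$. As $\gamma\le1.0162$, (2.9) gives

$$g'(1)\le-0.47(b+1)K\varepsilon^2 .$$

The relation $g=1+\omega g$ implies $y_0=\sum\omega_iy_i$ and $g'(1)=\sum\omega_i\bar y_i$. Hence, by (2.8),

$$\frac{y_0}{p_d}=g'(1)+\sum_{i=1}^{k-1}\omega_i\bar y_i\Big(\frac{p_i}{p_d}-1\Big)+\sum_{i=1}^{k-1}\omega_i\rho_i\frac{p_i}{p_d}. \tag{2.10}$$

Here $0<\bar y_i\le1.003(k-1)$, since $-0.05<-G_1\le g'(1)<0$.

In the first sum of (2.10), the terms with $i<d$ are non-positive, because $\omega_i=h_i>0$ and $p_i\le p_d$. For $i>d$ we have $\omega_i\le1.003\varepsilon$ and $0\le p_i/p_d-1\le2.012\,\varepsilon(i-d)$. So the first sum is at most $2.03K\varepsilon^2b(b-1)/k$.

For the second sum, note that $W_1\le2.02K\varepsilon$ and $W_0\le1.01\varepsilon(K/d+k)\le2.02k\varepsilon$. By (2.7) and (2.8), this sum is at most

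$$2\varepsilon(W_1G_1+W_0G_2)\le2\varepsilon W_1\big(1.09W_1+1.18(k-1)W_0\big)\le28.2K^2\varepsilon^3\le0.46K\varepsilon^2 .$$

Altogether,

$$\frac{y_0}{p_dK\varepsilon^2}\le-0.47(b+1)+2.03\min\{1,(b-1)/4\}+0.46 .$$

The right side is negative at $b=1$ and $b=5$, linear between them, and decreasing afterwards. Thus $y_0<0$.

*Coin runs.* Here $k\ge12$ and $J>K$. With $U=1-z/2$ we have $g=U/(1-A)$, where $A=\varepsilon z^k+UH$. The coefficients of $A$ are $A_i=(1-2^{-i})/M$ for $1\le i<k$, and $A_k=\varepsilon-h_{k-1}/2$. They all lie in $[\varepsilon/4,\varepsilon]$. Hence $\|A\|<0.03$ and $\|g-U\|<0.07$. By Lemma 2.3(b) and (2.5),

$$y_j\le(-1+\Lambda/2+0.07)|x_j|<0\quad(j\le-1),\qquad y_0\le(-\tfrac12+0.07)x_1<0 .$$

For positive $j$ we use the recurrence

$$y_j=x_j-\tfrac12x_{j+1}+\sum_{i=1}^kA_iy_{j+i}.$$

If $j\ge2$, Lemma 2.3 gives $x_j-\frac12x_{j+1}\ge0.49(j-1)p_j$, except when $r=1$ and $j=M-1$. In that case $y_j=0$, because $P(T_2=2k+1)=P(T_2=2k)$. Downward induction on $j$ now shows that $y_j\ge0$ for $j\ge2$, and that $y_j\ge0.49(j-1)p_1$ for $2\le j\le k$. Finally,

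$$y_1\ge p_1\big(1-\Lambda+0.49K\varepsilon/4\big)>0,$$

since $K\ge66$. This completes the induction on $r$. □

**Proof of Theorem 2.2:** We determine the sign of $Y_j$ for every $r\ge1$. If $0\le j\le rM$, all terms of (2.4) are non-negative, and $x_j$ or $h_1x_{j+1}$ is positive. So $Y_j>0$. If $j>rM$, then $n<(r-1)k$ and both probabilities being compared vanish.

Let $j\le-1$. Then $x_{j+i}\le(i-1)\Lambda^ip_j$ for $i\ge1$. By (2.5), the double sum in (2.4) is at most $\|H\|^2\|g\|\,|x_j|\le0.001|x_j|$, as $\|g\|<2.1$ for every $w$. Therefore

$$Y_j/p_j\le-0.999|j|+0.02+1.006\sum_{i\ge2}(i-1)c_i .$$

The last sum is at most $1/(s-1)^2$. If $s=2$ and $w$ is not a run, then $2$ and $3$ are not both periods, so the sum is at most $3/4$. Thus $Y_j<0$, except possibly for a coin run with $j=-1$.

In that case $h_i\ge1/M\ge\varepsilon/2$ for $i\ge2$, and the double sum in (2.4) is non-negative. By Lemma 2.3(a) and $k\ge12$,

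$$Y_{-1}/p_{-1}\ge-1+\sum_{i=2}^{k-1}(i-1)(2^{-i}+\varepsilon/2)=\big((k-1)(k-2)/4-2k\big)\varepsilon>0 .$$

By Lemma 2.1, $P(N_n=r)>P(N_n=r-1)$ exactly when $r\mu\le n+k-1$, or $r\mu\le n+k-2$ for a coin run. For larger $r$ the probabilities decrease strictly until they vanish. □

**Remark 2.1:** Some restriction on $s^k$ is necessary. For a fair coin and the word 10, $T_r$ is negative binomial with parameters $2r$ and $1/2$, and has the two modes $4r-2$ and $4r-1$. For the word 11, $T_2$ has three modes [Shao and Fu (2016)]. We do not claim that 4096 is the best threshold, and we leave open the finitely many pairs $(s,k)$ below it. □

We turn to general patterns. From now on $\mu\ge k^2$, $\mu$ is large, and $\eta=k/\mu\le\mu^{-1/2}$. Implied constants are absolute, and $o(1)$ refers to $\mu\to\infty$, uniformly in the pattern, $r$ and $n$. Three lemmas are needed.

**Lemma 2.4:** *The probability $P(T=n)$ is non-increasing for $n\ge k$, and $P(T\le n)\le n/\mu$. Moreover*

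$$F(z)=\frac{V(z)}{V(z)+\mu(1-z)},$$

*where $V$ is analytic and $V(z)=1+O(k|1-z|)$ in $|z|<e^{1/k}$.*

**Proof of Lemma 2.4:** Monotonicity follows from stationarity, as in Lemma 2.3. Waiting for the first of successive disjoint groups of $n$ trials that contains the pattern shows that $\mu P(T\le n)\le n$.

Let $u_n$ be the probability that $n$ is one of $T_1,T_2,\dots$. Extend the trials to all integer times. For a positive integer $l$, compare the counting started at time $1$ with the counting started at time $1-l$.

Call the block of times $((j-1)k,jk]$ *busy* if the pattern occurs at one of them. A block is busy with probability $P(T\le2k-1)\le2\eta$, and these events are independent for blocks of equal parity. After a block $j\ge1$ that is not busy, both countings accept the next occurrence and agree from then on. So they can disagree in block $j$ only if blocks $1,\dots,j$ are all busy. Each accepts at most one occurrence per block, whence

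$$\sum_{(j-1)k<n\le jk}|u_n-u_{n+l}|\le2(2\eta)^{\lceil j/2\rceil}.$$

Thus $u_n$ converges, and its limit is $1/\mu$ by the elementary renewal theorem. Letting $l\to\infty$ gives $\sum_{n\ge1}|u_n-1/\mu|e^{n/k}=O(\eta)$. Since $\sum_{n\ge1}u_nz^n=F/(1-F)$, the function

$$V(z)=z+\mu(1-z)\sum_{n\ge1}(u_n-1/\mu)z^n$$

has the stated properties. □

Put $z=e^{t/\mu}$, and regard $F$ and $V$ as functions of $t$. Define $a$, $\varphi$, $a_1$ and $\Phi_\ell$ by

$$a=\frac{\mu(z-1)}{tV},\qquad \varphi=e^{-t}F,\qquad a_1=a+a'+\frac{a-1}t,\qquad \Phi_\ell=\frac{aV^{1-\ell}}{a_1}.$$

Then $1/F=1-ta$ and $\varphi'/\varphi=ta_1F$. On a disc $|t|\le c_*/\eta$, with $c_*$ a small absolute constant, Lemma 2.4 and Cauchy's estimates give

$$V=1+O(\eta|t|),\qquad a=1+O(\eta|t|),\qquad a_1=1+O(\eta+\eta|t|).$$

So $\Phi_0$ and $\Phi_2$ are analytic there, and their moduli are bounded above and away from zero. Hence $\beta_\ell:=\mu\Phi_\ell'(0)/\Phi_\ell(0)=O(k)$.

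The expansion $\log\varphi=\sigma^2t^2/(2\mu^2)+\kappa t^3/(6\mu^3)+\cdots$ gives

$$a_1(0)=\frac{\sigma^2}{\mu^2},\qquad \frac{a_1'(0)}{a_1(0)}=\frac{\kappa}{2\mu\sigma^2}-1,\qquad a'(0)=\frac{\sigma^2-\mu^2}{2\mu^2}.$$

Together with $aV=1+t/(2\mu)+\cdots$, this yields

$$\sigma^2=\mu^2(1+O(\eta)),\qquad \beta_0=\mu+\frac12-\frac\kappa{2\sigma^2},\qquad \beta_2=-\alpha. \tag{2.11}$$

Fix $L=c/\eta$, where $c<c_*/2$ is a sufficiently small absolute constant. If $\pi/3\le|\arg t|\le\pi/2$, then $|1-t|\ge(1+|t|)/2$. Therefore

$$F=(1-t)^{-1}\big(1+O(\eta\min(|t|,|t|^2))\big)\qquad(|t|\le L,\ \ \pi/3\le|\arg t|\le\pi/2). \tag{2.12}$$

Further from the origin, $|1-z|$ is at least a constant times $1/k$, and Lemma 2.4 gives

$$F=O(\eta),\quad F/V=O(\eta)\qquad(|t|\ge L,\ \ 0\le\operatorname{Re}t\le L/2,\ \ |\operatorname{Im}t|\le\pi\mu). \tag{2.13}$$

Neither $F$ nor $F/V$ has a pole in these two regions.

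Since $(1-F)/(1-z)=\mu F/V$, the coefficient

$$\Delta_\ell(n,r)=[z^n]\,(1-z)F^{r+1}V^{-\ell}$$

equals $P(T_{r+1}=n)-P(T_{r+1}=n-1)$ for $\ell=0$. For $\ell=2$ it equals $\mu^{-2}\big(P(N_n=r-1)-P(N_n=r)\big)$.

**Lemma 2.5:** *There is an absolute constant $C_1$ with the following property. Let $\ell\in\{0,2\}$, $r\ge1$ and $|n-r\mu|\le\mu\sqrt r/5$. If $|r\mu+\beta_\ell-n|>C_1k^2/(\mu\sqrt r)$, then $\Delta_\ell(n,r)$ is non-zero and has the sign of $r\mu+\beta_\ell-n$.*

**Proof of Lemma 2.5:** Put $\tau=(n-r\mu-\beta_\ell)/\mu$, so that $|\tau|\le\sqrt r/4$. Let $\psi=\Phi_\ell e^{-\beta_\ell t/\mu}/\Phi_\ell(0)$. Then $\psi(0)=1$, $\psi'(0)=0$, and $\psi'=O(\eta^2|t|)$ for $|t|\le L$.

Cauchy's formula gives $\Delta_\ell(n,r)$ as an integral over $[-\mathrm i\pi\mu,\mathrm i\pi\mu]$ of a function with period $2\pi\mathrm i\mu$. Deform this path into the broken line $\Gamma$ from $Le^{-\mathrm i\pi/3}$ through $0$ to $Le^{\mathrm i\pi/3}$, continued vertically along $\operatorname{Re}t=L/2$. By (2.13), the vertical parts contribute $O(e^{-rL/3})$. On $\Gamma$,

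$$(1-z)F^{r+1}V^{-\ell}z^{-n}=-\frac{\Phi_\ell(0)}{r\mu}(\varphi^r)'\,\psi\,e^{-\tau t}.$$

For $t=ue^{\pm\mathrm i\pi/3}$ we have $|e^t(1-t)|^2=e^u(1-u+u^2)$. Its logarithmic derivative in $u$ is $(u+u^2)/(1-u+u^2)\ge\min(u,1)$. So (2.12) gives

$$|\varphi^re^{-\tau t}|\le\exp\Big\{-\big(\tfrac14-O(\eta)\big)r\min(u,u^2)+\tfrac18u\sqrt r\Big\}=O(e^{-u\sqrt r/10}). \tag{2.14}$$

Write $I(\chi)=(2\pi\mathrm i)^{-1}\int_\Gamma\chi\varphi^re^{-\tau t}\,dt$. Integration by parts yields

$$\Delta_\ell(n,r)=\frac{\Phi_\ell(0)}{r\mu^2}\big(I(\psi')-\tau I(\psi)\big)+O(e^{-rL/10}).$$

Both integrals are real. By (2.14), $I(\psi')=O(\eta^2/r)$ and $I(\psi)=I(1)+O(\eta^2r^{-3/2})$.

In $I(1)$, replace $F$ by $(1-t)^{-1}$ and extend the two rays to infinity. By (2.12) and (2.14), the error is $O(\eta/\sqrt r)$. The residue at $t=1$ then gives

$$I(1)=\frac{(r+\tau)^{r-1}e^{-(r+\tau)}}{(r-1)!}+O(\eta/\sqrt r).$$

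By Stirling's formula, $I(\psi)$ is at least a positive constant times $r^{-1/2}$.

Finally, $\Phi_\ell(0)>0$, and $r\mu^2e^{-rL/10}=O(\eta^2/r)$ because $L\ge c\sqrt\mu$. Hence $\Delta_\ell(n,r)$ has the sign of $-\tau$ as soon as $|\tau|>C_1\eta^2/\sqrt r$. □

**Lemma 2.6:** *Put $\nu=n/\mu$ and $q_r(\nu)=e^{-\nu}\nu^r/r!$. For all $n,r\ge0$,*

$$P(N_n=r)=q_r(\nu)+o\big((r+1)^{-1/2}\big).$$

*The same estimate holds for $\mu P(T_{r+1}=n)$ if $r\ge2$, or if $r=1$ and $\nu\ge\sqrt\eta$.*

**Proof of Lemma 2.6:** First let $r\ge2$, or $r=1$ and $\nu\ge\sqrt\eta$. The two quantities equal $(2\pi\mathrm i)^{-1}\int F^{r+1}V^{-\ell}e^{-\nu t}dt$, with $\ell=1$ and $\ell=0$ respectively.

Integrate along $[-\mathrm iL,\mathrm iL]$, continued horizontally to $\operatorname{Re}t=L/2$ and then vertically. By (2.13) and $\mu\eta^2\le1$, the continuations contribute

$$O\big((C_2\eta)^r+(C_2\eta)^{r-1}e^{-\nu L/2}\big)=o(r^{-1/2}),$$

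where $C_2$ is absolute.

For $t=\mathrm iu$ with $|u|\le L$, (2.12) and the smallness of $c$ give $|F|\le(1+u^2)^{-3/8}$. Thus $|F|^{r+1}\le(1+ru^2/2)^{-3/4}$, and the range $|u|>\eta^{-1/4}r^{-1/2}$ contributes $o(r^{-1/2})$. In the remaining range,

$$F^{r+1}V^{-\ell}=(1-\mathrm iu)^{-r-1}\big(1+O(\sqrt\eta)\big).$$

The inverse Fourier transform of $(1-\mathrm iu)^{-r-1}$ is $q_r(\nu)$, and this function obeys the same tail bound. The estimate follows.

If $r=1$ and $\nu<\sqrt\eta$, both $P(N_n=1)$ and $q_1(\nu)$ are at most $\nu$, by Lemma 2.4. For $r=0$, (2.12) shows that $T/\mu$ tends in distribution to the standard exponential law. Hence $P(T>n)=e^{-\nu}+o(1)$ uniformly. □

**Proof of Theorem 2.3:** (a) Let $m$ be a mode of $T_{r+1}$, where $r\ge1$. Lemma 2.6 at $n=\lfloor r\mu\rfloor$ gives

$$\mu P(T_{r+1}=m)\ge(1-o(1))q_r(r).$$

For $r=1$ the right side tends to $1/e$. By the Cauchy–Schwarz inequality, Lemma 2.4 and summation by parts,

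$$P(T_2=n)\le\sum_{j=1}^nP(T=j)^2\le\frac1\mu\sum_{j=1}^nP\big(T=\max(j,k)\big)\le\frac{k^2+n}{\mu^2}.$$

For $n<\mu\sqrt\eta$ this gives $\mu P(T_2=n)\le1/\lambda+o(1)$. Since $\lambda>e$, such an $n$ is not a mode.

Lemma 2.6 therefore applies at $m$ for every $r\ge1$, and $q_r(m/\mu)\ge(1-o(1))q_r(r)$. As $q_r(rx)/q_r(r)=e^{-r(x-1-\log x)}$, we get $m=r\mu+o(\mu\sqrt r)$.

Now $\Delta_0(m,r)\ge0\ge\Delta_0(m+1,r)$, so Lemma 2.5 gives

$$\big|m+\tfrac12-r\mu-\beta_0\big|\le\tfrac12+\frac{C_1k^2}{\mu\sqrt r}.$$

By (2.11), this is (1.5) for $T_{r+1}$, with $C_0=2C_1$.

(b) Let $m$ be a mode of $N_n$. Lemma 2.6 at $r=\lfloor\nu\rfloor$ shows that $P(N_n=m)\ge(1-o(1))\max_rq_r(\nu)$, which is of order $(\nu+1)^{-1/2}$. Chebyshev's inequality for $T_{\lfloor\nu/2\rfloor+1}$ gives $P(N_n\le\nu/2)=O(1/\nu)$. Hence $\nu+1=O(m+1)$, and Lemma 2.6 yields

$$q_m(\nu)\ge(1-o(1))\max_rq_r(\nu).$$

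It follows that

$$m-\tfrac15\sqrt m\le\nu\le m+1+\tfrac15\sqrt{m+1}. \tag{2.15}$$

Indeed, $q_j/q_{j-1}=\nu/j$. If the left inequality failed, moving $\lceil\sqrt m/10\rceil$ steps down from $m$ would increase $q_j(\nu)$ by a factor at least $e^{1/100}$. The right inequality follows in the same way by moving up.

We have $\Delta_2(n,m+1)\ge0$ and, if $m\ge1$, $\Delta_2(n,m)\le0$. Lemma 2.5 and (2.11) give

$$n+\alpha\le(m+1)\mu+C_1k^2/\mu,\qquad\text{and}\qquad n+\alpha\ge m\mu-C_1k^2/\mu\quad\text{if }m\ge1 .$$

When $n$ is outside the range of that lemma for $r=m+1$ or $r=m$, the corresponding inequality follows directly from (2.15) and $\alpha=O(k)=o(\mu)$. This proves (b).

For the last assertion we may assume $1<\lambda<e$. Take Bernoulli trials with success probability $p=1/(\lambda k^2)$, and the pattern "at least one success among $k$ trials". Then $T$ is the maximum of $k$ and a geometric variable, so $\lambda k^2\le\mu\le\lambda k^2+k$. As $k\to\infty$,

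$$\mu P(T_2=2k)=\mu\big(1-(1-p)^k\big)^2\to1/\lambda>1/e .$$

By Lemma 2.6, every mode of $T_2$ is then smaller than $\mu\sqrt\eta=o(\mu)$. On the other hand, $2\mu-\kappa/(2\sigma^2)=\mu+O(k)$ by (2.11). So (1.5) fails for all large $k$. □

**Remark 2.2:** For a word and any fixed non-degenerate letter distribution, $\mu$ grows at least exponentially with $k$. Theorem 2.3 therefore covers all sufficiently long words of positive probability for a biased coin or die, and the term $C_0k^2/(\mu\sqrt r)$ is exponentially small. The mode of $T_r$ is then the integer nearest to $r\mu-\kappa/(2\sigma^2)$, unless that number lies within this distance of a half-integer. We have not computed $C_0$ or $\mu_0$. □
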